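# Same Minimizers, Different Generalization: The Implicit Regularizer of Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The supervised contrastive (SC) loss and cross-entropy (CE) are minimized by the same representations: each class collapses to a vertex of a regular simplex. Graf et al. (2021), who proved this, conjectured that the better test performance of SC is an effect of optimization, caused by the interaction of samples within a batch. We identify such an effect and prove that it can separate chance-level from near-perfect accuracy. For any smooth over-parametrized encoder, SGD on CE stalls once the classes have collapsed. SGD on SC keeps moving among the minimizers, driven by the random class counts of the batches. We compute this motion and find that it penalizes the within-class variance of the encoder's *Jacobians*. On Gaussian mixtures, from the same random initialization and with the same small constant step size, SC reaches arbitrarily small test error while CE stays at chance. This holds for linear encoders and for infinitely wide networks of any depth. On a sparse problem in dimension $d$, the effect lowers the sample size from $\Omega(d)$ to $O(\log d)$.

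## 1 Introduction

A neural classifier is usually an encoder followed by a linear map. One can train both parts with cross-entropy (CE), or train the encoder alone with the supervised contrastive (SC) loss of Khosla et al. (2020) and fit the linear map afterwards. The second route often gives better test accuracy.

Graf et al. (2021) showed that the optimal training representations cannot explain this difference, since both losses ask for the same regular simplex. They conjectured that the cause lies in the optimization dynamics. They pointed out that CE acts on single samples while SC acts on whole batches, and asked for a theory of how this affects stochastic optimization and generalization.

We start from an obstacle in their proof: *no configuration minimizes all batch-wise SC losses at once.* A batch that contains only two classes, for example, would like them to be antipodal. Individual batches therefore keep pushing on the representations at a global minimizer. The pushes cancel to first order. We show that their second-order effect changes which minimizer is selected.

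**Insight 1 (optimization).** We determine the motion of SGD with step size $\eta$ along the minimizers, on the time scale $\eta^{-2}$. For CE there is no motion (Theorem 1). For SC there is a deterministic drift (Theorem 2). It is the negative gradient of an explicit penalty on the encoder's Jacobians, plus an explicit Lie-bracket correction. The penalty is positive for every temperature, every batch size $b\ge3$ and every number of classes $K\geq 3$. For scale-invariant encoders we extend this description to infinite time at a fixed step size (Theorem 3).

**Insight 2 (generalization).** The drift can decide whether the model generalizes at all. Theorem 4 proves this from random initialization, with no assumption on the trajectory. Theorem 5 shows that SC can leave the kernel regime and recover a sparse rule from exponentially fewer samples. The effect disappears if every batch is class-balanced, which isolates its cause.

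**Overview.** Sections 2 and 3 develop Insight 1. Section 4 discusses earlier work, Section 5 develops Insight 2, and Section 6 states the limits of the results. All proofs are in the supplementary material.

## 2 Preliminaries

There are $K\ge3$ classes with $n$ training samples each. We write $N=Kn$ and denote the labels by $y_1,\dots,y_N$. Representations lie on the sphere $\mathbb S\subset\mathbb R^h$ of radius $\rho$, where $h\ge K-1$. The temperature is $\rho^{-2}$.

The encoder enters through the map $\theta\mapsto Z(\theta)=(z_1,\dots,z_N)\in\mathbb S^N$, which we assume is smooth on an open set of parameters. Let $J_i$ be the Jacobian of $z_i$ with respect to $\theta$. We call $\theta$ *regular* if $DZ(\theta)$ maps onto the tangent space of $\mathbb S^N$. This is the usual over-parametrization condition that the tangent kernel is nonsingular.

### 2.1 Definitions

A batch $B$ is a multiset of $b$ indices. Sums over $B$ run over its $b$ slots, and $b_c$ is the number of slots with label $c$.

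**Definition 1 (Losses).** As in Graf et al. (2021), let

$$\ell^{\rm SC}_B=\sum_{i\in B:\,b_{y_i}\ge2}\Big[\log\sum_{k\in B\setminus i}e^{\langle z_i,z_k\rangle}-\frac1{b_{y_i}-1}\sum_{j\in B\setminus i:\,y_j=y_i}\langle z_i,z_j\rangle\Big],$$

$$\ell^{\rm CE}_B=\frac1b\sum_{i\in B}\Big[\log\sum_ce^{\langle w_c,z_i\rangle}-\langle w_{y_i},z_i\rangle\Big]+\lambda\|W\|_F^2,\qquad\lambda>0.$$

In **CE**, the classifier $W$, with rows $w_c$, is trained and counted as part of $\theta$. In **CE-fix**, its rows are frozen at the vertices of a centered regular simplex.

**Definition 2 (Samplers).** SGD is the iteration $\theta_{t+1}=\theta_t-\eta\nabla\ell_{B_t}(\theta_t)$. Batches arrive in i.i.d. *rounds*, each an exchangeable sequence of $M$ batches. A sampler is *admissible* if

- the law of a batch is invariant under all permutations of the samples that map classes onto classes, and
- with positive probability, a batch contains two distinct samples of one class and a sample of another.

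The following admissible samplers, with $3\le b\le n$, are called *standard*.

- **(S1) Independent batches.** Here $M=1$. A batch is a uniform subset, a uniform multiset, or $b$ draws with replacement.
- **(S2) Data reshuffling.** Each round cuts a random permutation of the data into $M=N/b$ batches. This is ordinary training in epochs.
- **(S3) Batch reshuffling.** Each round visits all multisets of size $b$ in random order. These are the terms of the loss of Graf et al.

Put $L=\mathbb E\,\ell_B$. Over free configurations, all three losses are minimized by $z_i=\zeta_{y_i}$, where $\zeta_1,\dots,\zeta_K\in\mathbb S$ form a centered regular simplex. For CE and CE-fix, the simplex is aligned with the rows of $W$ (Lemma S1).

**Definition 3 (Minimizers and basin).** Let $\Gamma$ be the manifold of regular parameters that realize such a minimizer. Let $\mathcal U$ be the set of $\theta_0$ from which the gradient flow of $L$ converges to a point $\Phi(\theta_0)\in\Gamma$.

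The set $\mathcal U$ is open and contains $\Gamma$ (Lemma S2).

## 3 Analysis

SGD started in $\mathcal U$ approaches $\Phi(\theta_0)$ within $O(1/\eta)$ steps. We ask what happens afterwards. The cutoff $\eta^{-3/2}$ below only serves to exclude this first phase.

### 3.1 Cross-Entropy Loss

**Theorem 1 (Cross-entropy loss).** *Let $\theta_0\in\mathcal U$. The following limits hold in probability as $\eta\to0$.*

1. *For CE-fix and any admissible sampler, $\sup_{t\ge\eta^{-3/2}}\|\theta_t-\Phi(\theta_0)\|\to0$.*
2. *For CE under (S2) or (S3), and every $T$, $\max_{\eta^{-3/2}\le t\le T\eta^{-2}}\|\theta_t-\Phi(\theta_0)\|\to0$.*

Thus CE keeps the minimizer that gradient flow happens to find. The reason is that it is a sum over samples. At the optimum each representation minimizes its own term, so no batch exerts a force on the encoder.

### 3.2 Supervised Contrastive Loss

Fix a point of $\Gamma$. Let $\Pi_c$ be the orthogonal projection onto $\operatorname{span}(\zeta_1,\dots,\zeta_K)\cap\zeta_c^\perp$, a space of dimension $K-2$. Let $\bar J_c$ be the mean of $J_i$ over class $c$. With $q=e^{-K\rho^2/(K-1)}$, define for each batch

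$$p_c=\frac{q}{b_c-1+(b-b_c)q}\quad(p_c=0\text{ if }b_c\le1),\qquad v_c=\sum_{c'\ne c}b_{c'}(p_c+p_{c'})\,\Pi_c\zeta_{c'}.$$

The vector $v_c$ is the tangential gradient that the batch assigns to each of its slots of class $c$. If $m_i$ is the multiplicity of sample $i$ in the batch, put

$$s_c=\frac1{n-1}\sum_{i:\,y_i=c}\Big(m_i-\frac{b_c}n\Big)^2,\qquad\sigma^2=\frac{\mathbb E\big[s_c\|v_c\|^2\big]}{K-2}.$$

The number $\sigma^2$ depends neither on $c$ nor on the encoder. Finally, let $R=\frac14\mathbb E\|\nabla\ell_B\|^2$.

**Theorem 2 (Supervised contrastive loss).** *For any admissible sampler there is a smooth vector field $\mathcal B$ on $\Gamma$ with the following property. If $\theta_0\in\mathcal U$ and the slow flow*

$$\dot\vartheta=-\nabla_\Gamma R(\vartheta)+\mathcal B(\vartheta),\qquad\vartheta(0)=\Phi(\theta_0),\tag{1}$$

*exists on $[0,T]$, then $\max_{\eta^{-3/2}\le t\le T\eta^{-2}}\|\theta_t-\vartheta(\eta^2t)\|\to0$ in probability as $\eta\to0$. Moreover:*

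**(R1)** *On $\Gamma$,*

$$R=\frac{\sigma^2}4\sum_{i=1}^N\big\|\Pi_{y_i}(J_i-\bar J_{y_i})\big\|_F^2+\frac14\,\mathbb E\Big\|\sum_cb_c\bar J_c^\top v_c\Big\|^2.\tag{2}$$

**(R2)** *For standard samplers, $\sigma^2\ge c(K,b,\rho)/N>0$, and $R>0$ everywhere on $\Gamma$.*

**(R3)** *The field $\mathcal B$, given in (5), is a combination of Lie brackets of the gradient fields of the constraints that define $\Gamma$. It vanishes under (S3), and it vanishes if these fields commute. It never changes a quantity that these fields conserve.*

The first term of (2) is a within-class variance. After collapsing the representations of a class, SC applies pressure to collapse their derivatives as well. The second term measures how sensitive the angles between classes are to the parameters. When $\mathcal B\neq0$, we do not claim that $R$ decreases monotonically.

**Remark 1 (Balanced batches).** If all class counts in a batch are equal, then $v_c=0$, because $\sum_{c'\neq c}\Pi_c\zeta_{c'}=0$. For an admissible sampler that uses only such batches, including full-batch training, SC therefore obeys Theorem 1(1), by Lemma S3. The drift needs both the interaction between samples and the random composition of the batches.

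**Proof Idea for Theorem 2.** Every batch loss is rotation invariant, so its gradient is normal to $\Gamma$. The iterates fluctuate at distance $O(\sqrt\eta)$ from $\Gamma$. We correct the nearest-point projection onto $\Gamma$ by a quadratic term, chosen so that these fluctuations cancel to leading order. The corrected point moves by $\eta^2$ times a vector field per step. The symmetric part of its coefficient matrix yields $-\nabla_\Gamma R$ for every sampler, and the antisymmetric part yields $\mathcal B$. Averaging over permutations of samples and classes gives (2).

Now suppose that the encoder is *scale invariant*, meaning $Z(a\theta)=Z(\theta)$ for $a>0$. This holds for positively homogeneous networks with normalized output. Call a cone $\mathcal C\subset\Gamma$ *trapping* if its intersection with the unit sphere is compact, and the slow flow from any point of $\mathcal C$ exists and lies in the relative interior of $\mathcal C$ at all positive times.

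**Theorem 3 (Supervised contrastive loss, fixed step size).** *Let the encoder be scale invariant and the sampler standard. Suppose that $\Phi(\theta_0)$ lies in a trapping cone $\mathcal C$. There are $c,C>0$ such that, for each $\varepsilon>0$ and every sufficiently small $\eta$, with probability at least $1-\varepsilon$:*

1. *$c(1+\eta^2t)\le\|\theta_t\|^4\le C(1+\eta^2t)$ for all $t$.*
2. *The distance from $\theta_t/\|\theta_t\|$ to $\mathcal C$ is at most $\varepsilon$ for all $t\ge\eta^{-2}$, and tends to $0$.*
3. *Under (S3), every limit point of $\theta_t/\|\theta_t\|$ is a critical point of $\|\theta\|^2R(\theta)$ on $\Gamma$.*

Under (S3), every compact component of a regular sublevel set of $R$ on $\Gamma\cap\{\|\theta\|=1\}$ generates a trapping cone. For the encoders of Section 5.1 we construct trapping cones for all standard samplers.

**Remark 2 (Forgetting the initialization).** If the first layer is fully connected, its weights orthogonal to the training inputs never move. Under Theorem 3 their relative size decays like $t^{-1/4}$. Under CE-fix it stays bounded below.

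## 4 Related work

**Geometry of minimizers.** The simplex configuration was observed by Papyan et al. (2020) and proved optimal for SC by Graf et al. (2021). Later work treats the full-batch landscape (Behnia & Thrampoulidis, 2024), the choice of batches (Cho et al., 2023; Kini et al., 2024) and class imbalance (Nguyen et al., 2026). Koromilas et al. (2026) show that SC and normalized softmax losses have the same minimizers. These results concern the training representations, so they do not distinguish between points of $\Gamma$. Xue et al. (2023) study the minimum-norm bias of a spectral contrastive loss. We know of no earlier proof that SC and CE generalize differently while sharing their minimizers.

**Drift along minimizers.** Injected label noise is known to move SGD toward flat minimizers (Blanc et al., 2020; HaoChen et al., 2021; Damian et al., 2021). The closest work is that of Li, Wang & Arora (2022). Building on Katzenberger (1991), they derive the limit on the scale $\eta^{-2}$ for general independent noise. Our Lemma S4 is a quantitative version of their limit for normal noise, extended to dependent batches. Theorem 5 is modelled on their sparse recovery theorem. Here no noise is injected: the SC loss generates it on clean labels.

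The expression $\frac14\mathbb E\|\nabla\ell_B\|^2$ appears in the analysis of reshuffling by Smith et al. (2021); see also Beneventano (2023). Our contribution is that it is constant on the minimizers of CE and equals (2) on those of SC, together with the consequences for test error.

**Norm growth.** For unnormalized CE, the parameters diverge logarithmically toward margin maximizers or their stationary points (Soudry et al., 2018; Lyu & Li, 2020). Theorem 3 is a counterpart for SC. That gradient noise inflates scale-invariant weights and embeddings is well known (Arora et al., 2019; Ziyin et al., 2024; Draganov et al., 2025), and Li, Wang & Yu (2022) study the slow dynamics of such networks with weight decay. We use the inflation to make the errors of the slow limit summable over infinite time.

## 5 Generalization

We now compare the losses on two learning problems. For SC we use the *class-mean classifier* $\arg\max_c\langle\bar z_c,z(x)\rangle$, where $\bar z_c$ is the mean training representation of class $c$. On $\Gamma$ it coincides with the CE classifier.

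### 5.1 Gaussian Mixtures

Let $y$ be uniform on the classes and let

$$x=\sqrt\gamma\,\mu_y+\xi,\qquad\xi\sim\mathcal N(0,I_d/d),$$

where $\mu_1,\dots,\mu_K\in\mathbb R^d$ are orthonormal. We draw $n$ training samples per class.

A *kernel encoder* is $z(x)=\rho F(x)/\|F(x)\|$, where $F:\mathbb R^d\to\mathbb R^h$ is trained by

$$F_{t+1}=F_t-\eta\sum_ik(\cdot,x_i)\,\frac{\partial\ell_{B_t}}{\partial F(x_i)}.$$

The coordinates of $F_0$ are independent centered Gaussian processes with covariance $k_0$. We require each of the kernels $k,k_0$ to equal $\langle x,x'\rangle$ times a fixed positive continuous function of $(\|x\|,\|x'\|,\langle x,x'\rangle)$.

One example is the linear encoder $F(x)=Vx$ with standard Gaussian initial weights. Another is an infinitely wide bias-free tanh network of any depth in the parametrization of Jacot et al. (2018).

**Theorem 4 (Separation from random initialization).** *Fix $K\ge3$, $N$, $\rho$, $\lambda$, a standard sampler, a kernel encoder with $h>N+K$, and $\varepsilon>0$. There are $\eta_0,c,C>0$ such that, whenever $\eta\le\eta_0$ and $Cd^{-1/2}\le\gamma\le c$, each of the following holds with probability at least $1-\varepsilon$.*

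1. ***SC.*** *The test error is at most $\varepsilon$ for all $t\ge C\gamma^{-4}\eta^{-2}$.*
2. ***CE-fix.*** *For all $t\geq0$, every linear classifier on the representation has test error at least $1-1/K-\varepsilon$. The same holds for SC with any fixed balanced sampler as in Remark 1.*
3. ***CE.*** *Under (S2) or (S3), for any $T$, the bound in (2) holds for all $t\le T\eta^{-2}$, provided also $\eta\le\eta_1(T)$.*
4. ***CE-fix without normalization.*** *If $z$ is replaced by $F$, the bound in (2) holds for all $t\le e^{c/\gamma}$.*

Here $N$ and $\eta_0$ do not depend on $d$ or $\gamma$. In parts 1–3, training comes arbitrarily close to the simplex as $\eta\to0$. Yet one model is almost always right, and the others do no better than guessing, up to $\varepsilon$. The condition $h>N+K$ is used only to prove that the initialization lies in $\mathcal U$.

### 5.2 Sparse Features

In Theorem 4, SC succeeds by erasing its initialization. It can also select features. Consider three classes on a circle, with the encoder

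$$z(x)=\rho\Big(\cos\tfrac{2\pi}3\langle\beta,x\rangle,\ \sin\tfrac{2\pi}3\langle\beta,x\rangle\Big),\qquad\beta_j=(u_j^+)^2-(u_j^-)^2,\qquad\theta=(u^+,u^-).$$

Let $x$ be uniform on $\{-1,0,1\}^d$, and let the label be one unknown coordinate of $x$. We draw $n$ samples per class. Call $\theta_0$ an *interpolant* if it has no zero entry and $\langle\beta,x_i\rangle=y_i$ for all $i$. With the matching classifier, every interpolant minimizes all three losses.

**Theorem 5 (Exponential gap in sample size).** *For a standard sampler there is $C=C(b,\rho)$ such that, if $C\log d\le N\le d/C$, the training set has the following properties with probability at least $1-C/d$.*

1. *For every interpolant $\theta_0$ there is $T_0$ such that, for each $T\geq T_0$, SGD on SC has zero test error throughout $T_0\le\eta^2t\le T$, with probability tending to one as $\eta\to0$.*
2. *An interpolant with minimal $\|\beta\|_2$ has test error at least $2/3-CN/d$. Started there, CE-fix never moves, at any step size. CE under (S2) or (S3) keeps this error for $t\le T\eta^{-2}$, with probability tending to one.*

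The interpolant in part 2 is the kernel-regime solution for this parametrization (Woodworth et al., 2020). From this common starting point, CE needs $\Omega(d)$ samples and SC needs $O(\log d)$.

## 6 Discussion

Two losses can agree on the optimal training representations and still select very different encoders. For SC and CE, one cause is the distinction drawn by Graf et al.: one loss acts on batches and the other on samples. The theory makes a testable prediction, namely that class-balanced batches remove the regularizer.

The results have limits. The separations compare the losses at a common initialization and small step size, without weight decay on the encoder. They do not exclude that tuning CE closes the gap. The coefficient $\sigma^2$ is of order $q^2$, so the drift is slow at low temperature. With nonnegative features, an orthogonal frame minimizes every batch loss (Kini et al., 2024), and this source of noise is absent. We therefore do not claim to explain the particular CIFAR experiments of Graf et al., whose encoders end in a ReLU. Measuring the effect in practical networks remains open.

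---

# Supplementary Material

Positive constants $c,C$ may change from line to line and never depend on $\eta$.

## S1 Proofs for Section 3

### S1.1 Definitions

The following applies to all three losses. For a round $B_1,\dots,B_M$, put

$$U=\sum_k\ell_{B_k},\qquad\chi=\sum_{k<l}\nabla^2\ell_{B_l}\nabla\ell_{B_k}.$$

Then $\mathbb EU=ML$. By Taylor expansion, the round maps $\theta$ to

$$\theta^+=\theta-\eta\nabla U+\eta^2\chi+O(\eta^3).\tag{3}$$

By Lemma S1, $\Gamma$ is locally the zero set of a submersion $g=(g^a)$. Every $\ell_B$ is a function of $g$ alone, and the Hessian $A$ of $L$ with respect to $g$ at $0$ is positive definite.

Near a compact subset of $\Gamma$, write $\theta=p+\nu$, where $p$ is the nearest point of $\Gamma$. The excess loss $e=L-\min L$ satisfies

$$c\|\nu\|^2\le e\le C\|\nu\|^2,\qquad ce\le\|\nabla L\|^2\le Ce.\tag{4}$$

At $p\in\Gamma$, let $P$ be the tangent projection, $H=\nabla^2L=Dg^\top A\,Dg$, $\Theta=Dg\,Dg^\top$ and $S=\mathbb E[\nabla_gU\,\nabla_gU^\top]$. Since $H$ is positive definite on the normal space, there is a unique symmetric $X=Dg^\top Y Dg$ with

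$$HX+XH=\mathbb E[\nabla U\nabla U^\top].$$

Equivalently, $A\Theta Y+Y\Theta A=S$. Hence $\Omega=A\Theta Y-S/2$ is antisymmetric. Define

$$\mathcal B=-\frac1MP\sum_{a<b}\Omega_{ab}\big(\nabla^2g^a\nabla g^b-\nabla^2g^b\nabla g^a\big),\qquad\mathcal V=-P\nabla R+\mathcal B.\tag{5}$$

Formula (8) below shows that $\mathcal V$ is smooth and independent of the choice of $g$.

The estimates below use only (4) and bounds on finitely many derivatives. They are therefore uniform for $\theta_0$ in compact subsets of $\mathcal U$, and locally uniform in any parameter on which the encoder depends smoothly.

### S1.2 Proofs of Theorems 1–3

**Proof of Theorems 1 and 2.**

**(Step 1)** By Lemma S2, SGD reaches any $\delta$-neighborhood of $\Phi(\theta_0)$ in $O(1/\eta)$ steps, with probability tending to one. From there Lemma S4 applies. Letting $\eta\to0$ and then $\delta\to0$ shows that SGD follows the flow of $\mathcal V$, for each of the three losses.

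**(Step 2)** Claims (R1) and (R2) are Lemma S5. For (R3), note that under (S3) we have $U=ML$. Then $S=0$, $Y=0$ and $\Omega=0$. The commuting case is immediate from (5).

If $\langle\nabla I,\nabla g^a\rangle\equiv0$ for all $a$, then $\nabla I$ is tangent to $\Gamma$. Differentiating the identity gives $\langle\nabla I,\nabla^2g^a\nabla g^b\rangle=-\nabla^2I[\nabla g^a,\nabla g^b]$, which is symmetric in $a,b$. So $\langle\nabla I,\mathcal B\rangle=0$, and along the slow flow

$$\dot I=-\langle\nabla I,\nabla R\rangle.\tag{6}$$

This proves Theorem 2.

**(Step 3)** For CE-fix, all batch gradients vanish on $\Gamma$ by Lemma S1. Lemmas S2 and S3 give Theorem 1(1).

**(Step 4)** For CE under (S2) or (S3) we have $U=ML$, so $\mathcal B=0$. On $\Gamma$, the gradient of $\ell_B$ in the encoder parameters vanishes as in Step 3. The norm of its gradient in $W$ is a rotation-invariant function of $(Z,W)$, and hence is constant on $\Gamma$. Thus $P\nabla R=0$ and $\mathcal V=0$. Step 1 gives Theorem 1(2). ∎

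**Proof of Theorem 3.**

**(Step 1) Scaling.** Gradients are orthogonal to $\theta$, so $\|\theta_t\|$ is nondecreasing. For any $r>0$, the iterates $\theta_t/r$ perform SGD with step size $\eta/r^2$. The function $R$ is homogeneous of degree $-2$, and $\mathcal V$ of degree $-3$. By (6) with $I=\|\theta\|^2$, and by (R2),

$$\tfrac{d}{ds}\|\vartheta\|^4=8\|\vartheta\|^2R(\vartheta)\in[c,C]\quad\text{on }\mathcal C.$$

Let $\mathcal C_1$ be the unit section of $\mathcal C$. For $x\in\mathcal C_1$, let $\psi(x)$ be the direction of the slow flow from $x$ at time $1$. Then $\psi(\mathcal C_1)$ is a compact subset of the interior of $\mathcal C$.

**(Step 2) Stages.** Suppose stage $j$ starts with norm $r_j$ and with direction within $\delta_j$ of some $x_j\in\mathcal C_1$. Lemma S2 provides stage $0$, with $\delta_0$ as small as we wish. Put

$$\eta_j=\eta/r_j^2,\qquad\epsilon_j=(\delta_j+\eta_j^{1/4})^{1/2}.$$

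Apply Lemma S4 to $\theta_t/r_j$ with $T=1$ and tolerance $\epsilon_j$. It fails with probability at most $C\epsilon_j$.

On success, $r_{j+1}/r_j\in[1+c,C]$. The final direction is within $C\epsilon_j$ of $\psi(x_j)$ and within $C\eta_j^{1/4}$ of $\Gamma$. For small $\epsilon_j$ we can therefore choose $x_{j+1}\in\mathcal C_1$ with

$$\delta_{j+1}=C\eta_j^{1/4},\qquad\|x_{j+1}-\psi(x_j)\|\le C\epsilon_j.$$

As long as the stages succeed, $\eta_j$ decreases geometrically. The total failure probability and $\sum_j\epsilon_j$ are thus at most $C(\delta_0^{1/2}+\eta^{1/8})$. Stage $j$ lasts $r_j^4/\eta^2+O(1)$ steps. Claims 1 and 2 follow.

**(Step 3) Limit points.** Under (S3), the direction of the slow flow is a time-changed gradient flow of $R$ on $\Gamma\cap\{\|\theta\|=1\}$. So $R(\psi(x))\le R(x)$, with equality only at critical points.

Let $v$ be a regular value. By compactness, the maximum of $R\circ\psi$ on $\mathcal C_1\cap\{R\le v\}$ is less than $v$. Hence, for large $j$, $R(x_j)\le v$ implies $R(x_{j+1})\le v$. Regular values are dense by Sard's theorem, so $R(x_j)$ converges.

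Every limit point $x$ of $(x_j)$ then satisfies $R(\psi(x))=R(x)$ and is critical. The flow fixes critical directions, so the iterates inside the stages have the same limit points. ∎

### S1.3 Technical lemmas

**Lemma S1 (Nondegenerate minimizers).** *The free minimizers are those described in Section 2.1. Near each point of $\Gamma$ there is a map $g$ as in Section S1.1, depending on $\theta$ only through $Z$ and $W$. For CE-fix, the minimizer minimizes every batch loss.*

*Proof.* **SC.** The loss is convex in the Gram matrix $G=(\langle z_i,z_j\rangle)$. Let $G^*$ be the Gram matrix of a collapsed simplex. At $G^*$, the term of an anchor of class $c$ has derivative $p_c>0$ in each negative logit. In each positive logit its derivative is

$$\frac1{b_c-1+(b-b_c)q}-\frac1{b_c-1}\le0.$$

By admissibility, $\partial L/\partial G_{ij}$ equals a constant $-\alpha_0\le0$ for distinct samples of one class, and a constant $\alpha_1>0$ for samples of different classes. The entries of $G^*$ sum to zero, so

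$$\langle\nabla L(G^*),G-G^*\rangle=\frac{\alpha_0+\alpha_1}2\sum_{y_i=y_j}\|z_i-z_j\|^2+\alpha_1\Big\|\sum_iz_i\Big\|^2.$$

On bounded sets, log-sum-exp is strongly convex modulo constant vectors. The convexity remainder is therefore at least

$$c\sum_{i\ne j,\ y_i=y_j\ne y_k}\big((G-G^*)_{ik}-(G-G^*)_{ij}\big)^2.$$

All these squares vanish exactly at collapsed regular simplices, which form one $O(h)$-orbit.

A tangent vector $(\delta_i)$ in the kernel of the Hessian annihilates the linearization of each square. It is thus constant on classes, and it satisfies $\sum_c\delta_c=0$ and $\langle\delta_c,\zeta_{c'}\rangle+\langle\zeta_c,\delta_{c'}\rangle=0$ for all $c,c'$. The only linear relation among the vertices is $\sum_c\zeta_c=0$. Hence $\zeta_c\mapsto\delta_c$ extends to a skew-symmetric map, and $(\delta_i)$ is tangent to the orbit.

**CE.** At $w_c=\alpha\zeta_c$ and $z_i=\zeta_{y_i}$, each wrong class has softmax probability $\pi_\alpha=(q^{-\alpha}+K-1)^{-1}$. Choose the unique $\alpha>0$ with $\pi_\alpha=2\lambda\alpha$. Linearize the data term in the logits at this point, and write $\bar w$ for the mean row of $W$. Up to additive constants, the linearization plus the penalty is

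$$\frac{K\pi_\alpha}N\sum_i\langle z_i,\bar w-w_{y_i}\rangle+\lambda\|W\|_F^2=\lambda K\|\bar w\|^2+\frac{\lambda K}N\sum_i\|w_{y_i}-\bar w-\alpha z_i\|^2+\text{const}.$$

On bounded sets, the convexity remainder controls the squared deviation of each logit vector modulo constants. The zero set and the Hessian kernel are identified as for SC.

**CE-fix.** With $w_c=\alpha\zeta_c$ fixed, the same linearization bounds the excess loss of sample $i$ below by $\frac12K\pi_\alpha\alpha\|z_i-\zeta_{y_i}\|^2$. This gives uniqueness, nondegeneracy and the last claim.

**Coordinates.** For SC and CE, choose a smooth local family of rotations that parametrizes the orbit, and a slice transverse to the orbit. Every nearby configuration is uniquely one of these rotations applied to a point of the slice. Let $g$ be the coordinates of that point. The batch losses are rotation invariant, so they depend only on $g$. For CE-fix, take any chart centered at the minimizer. In each case, regularity makes $g$ a submersion in $\theta$. ∎

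**Lemma S2 (First phase).** *The set $\mathcal U$ is open and contains $\Gamma$. Gradient flow converges uniformly on its compact subsets. For each $\delta>0$ there is a round end $t_0=O(1/\eta)$ such that, with probability tending to one, SGD stays within $\delta$ of gradient flow until $t_0$ and $\|\theta_{t_0}-\Phi(\theta_0)\|\le\delta$.*

*Proof.* By (4), gradient flow near $\Gamma$ satisfies $\dot e\le-ce$ and $\frac d{ds}\sqrt e\le-c\|\nabla L\|$. A trajectory that comes within a small distance $\delta$ of a point of $\Gamma$ therefore converges exponentially and travels at most $C\delta$ further. Continuous dependence on the initial point gives the claims about gradient flow.

By (3), a round is an Euler step of size $M\eta$, plus a martingale difference of size $O(\eta)$, plus $O(\eta^2)$. Doob's and Gronwall's inequalities give the claim about SGD. ∎

**Lemma S3 (No noise, no motion).** *Suppose all batch gradients vanish on $\Gamma$, and $\theta_0$ is within $\delta$ of a given compact subset of $\Gamma$. For small $\eta,\delta,\epsilon$, the total path length of SGD is at most $\epsilon$ with probability at least $1-C\delta/\epsilon$.*

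*Proof.* In a fixed neighborhood of the compact set, $\|\nabla\ell_B\|\le C\sqrt e$. A round therefore has length at most $C\eta\sqrt e$, and $\theta^+=\theta-\eta\nabla U+O(\eta^2\sqrt e)$. By (4), $\mathbb Ee^+\le(1-c\eta)e$. The expected length until the neighborhood is left is at most $C\eta\delta\sum_k(1-c\eta)^{k/2}\le C\delta$. A path of length at most $\epsilon$ cannot leave the neighborhood, so Markov's inequality finishes the proof. ∎

**Lemma S4 (Averaging).** *Let $\dot\vartheta=\mathcal V(\vartheta)$ on $[0,T]$, inside a compact set $\mathcal K\subset\Gamma$. Let $\|\theta_0-\vartheta(0)\|\le\delta$ and $t_1=M\lfloor T/(M\eta^2)\rfloor$. There is $C=C(\mathcal K,T)$ such that, for $\eta,\delta,\epsilon\le1/C$, with probability at least $1-C(\delta+\eta^{1/4})/\epsilon$,*

$$\max_{t\le T\eta^{-2}}\|\theta_t-\vartheta(\eta^2t)\|\le\epsilon\qquad\text{and}\qquad\operatorname{dist}(\theta_{t_1},\Gamma)\le\eta^{1/4}.$$

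*Proof.* We may assume $C(\delta+\eta^{1/4})\le\epsilon$. Index the rounds by $k\le t_1/M$. Stop the process at the first round $\tau$ at which it lies outside a fixed small neighborhood of $\mathcal K$.

**Normal motion.** By (3) and (4), the increment of $e$ over a round has conditional mean at most $-c\eta e+C\eta^2$. Its absolute value is at most $C\eta\sqrt e+C\eta^2$. Hence

$$\mathbb E(e^+)^2\le(1-2c\eta)e^2+C\eta^2e+C\eta^4\le(1-c\eta)e^2+C\eta^3.$$

Iterating and applying Hölder's inequality gives

$$\mathbb E\big[\|\nu_k\|^j\mathbf 1_{k<\tau}\big]\le C\big(\delta^j\exp(-c\eta k)+\eta^{j/2}\big),\qquad j=1,\dots,4.\tag{7}$$

Also, $e_{k\wedge\tau}^2+C\eta^3(t_1/M-k)$ is a nonnegative supermartingale. For any fixed $c'>0$, its maximal inequality gives

$$\mathbb P\Big(\max_{k\le\tau}\|\nu_k\|>c'\epsilon\Big)\le C(\delta^4+\eta)/\epsilon^4.$$

**Corrected projection.** At $p\in\Gamma$, let $Q$ be the unique symmetric tangent-valued bilinear form on the normal space with

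$$Q[H\nu,\nu']+Q[\nu,H\nu']=-P\nabla^3L[\nu,\nu'].$$

Put $\Psi(p+\nu)=p+\frac12Q[\nu,\nu]$. This map is smooth. On $\Gamma$ we have $D\Psi=P$, and $D^2\Psi=Q$ on normal vectors. Since $\nabla L(p+\nu)=H\nu+\frac12\nabla^3L[\nu,\nu]+O(\|\nu\|^3)$,

$$D\Psi\,\nabla L=Q[\nu,H\nu]+\tfrac12P\nabla^3L[\nu,\nu]+O(\|\nu\|^3)=O(\|\nu\|^3).$$

Moreover $D\Psi\,\nabla U=O(\|\nu\|)$, because $\nabla U$ is normal on $\Gamma$.

By (3), the increment of $\Psi$ over a round has size $O(\eta\|\nu\|+\eta^2)$. Its conditional mean is

$$\eta^2\Big(P\,\mathbb E\chi+\tfrac12\mathbb E\,Q[\nabla U,\nabla U]\Big)(p)+O\big(\eta\|\nu\|^3+\eta^2\|\nu\|+\eta^3\big).$$

**The drift.** We claim that

$$P\,\mathbb E\chi+\tfrac12\mathbb E\,Q[\nabla U,\nabla U]=M\mathcal V.\tag{8}$$

Exchangeability gives

$$\mathbb E\chi=\tfrac12\mathbb E[\nabla^2U\nabla U]-\tfrac M2\mathbb E[\nabla^2\ell_B\nabla\ell_B]=\tfrac12\mathbb E[\nabla^2U\nabla U]-M\nabla R.$$

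By the definitions of $Q$ and $X$, the second term in (8) is $-\frac12P\nabla^3L[X]$. Since $P\nabla g^a=0$ and $\nabla_gL(0)=0$, the chain rule gives

$$\tfrac12P\nabla^3L[X]=P\sum_{a,b}A_{ab}\nabla^2g^aX\nabla g^b=P\sum_{a,b}(A\Theta Y)_{ab}\nabla^2g^a\nabla g^b,$$

$$P\,\mathbb E[\nabla^2U\nabla U]=P\sum_{a,b}S_{ab}\nabla^2g^a\nabla g^b.$$

Insert $A\Theta Y=S/2+\Omega$. The terms containing $S$ cancel, which proves (8).

**Conclusion.** Sum the increments of $\Psi$ over $O(\eta^{-2})$ rounds. By (7), the errors in the conditional means have expected total at most $C(\delta+\sqrt\eta)$, and the martingale part has variance at most $C\eta$. Extend $\mathcal V$ to a Lipschitz field near $\mathcal K$. Replacing $\mathcal V(p)$ by $\mathcal V(\Psi)$ costs only $O(\eta^2\|\nu\|^2)$ per round. Doob's and Gronwall's inequalities then give

$$\mathbb E\max_{k\le\tau}\|\Psi(\theta_{Mk})-\vartheta(M\eta^2k)\|\le C(\delta+\sqrt\eta).$$

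We also have $\|\theta-\Psi(\theta)\|\le C\|\nu\|$. So, outside an event of the stated probability, the iterates at round ends stay within $\epsilon/2$ of $\vartheta$ up to and including $\tau$. The process is therefore never stopped. Movement within a round is $O(\eta)$. Finally, (7) with $j=4$ bounds the probability that the last normal displacement exceeds $\eta^{1/4}$ by $C\eta$. ∎

**Lemma S5 (Batch noise).** *Claims (R1) and (R2) hold.*

*Proof.* Consider a slot holding sample $i$ of class $c$. Other slots of class $c$ contribute multiples of $\zeta_c$ to its gradient, and $J_i^\top\zeta_c=0$. A slot of class $c'\ne c$ contributes $(p_c+p_{c'})\zeta_{c'}$, one term for each choice of anchor. Hence

$$\nabla\ell_B=\sum_im_iJ_i^\top v_{y_i}=\sum_cb_c\bar J_c^\top v_c+\sum_i\Big(m_i-\frac{b_{y_i}}n\Big)(J_i-\bar J_{y_i})^\top v_{y_i}.$$

Average the squared norm over independent uniform permutations within the classes. These preserve the law of $B$ and all $v_c$. The cross terms vanish, and class $c$ in the last sum contributes $s_c\sum_{y_i=c}\|(J_i-\bar J_c)^\top v_c\|^2$.

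The vectors $\Pi_c\zeta_{c'}$, $c'\ne c$, form a centered regular simplex in the range of $\Pi_c$. Invariance under permuting these classes forces $\mathbb E[s_cv_cv_c^\top]$ to be a multiple of $\Pi_c$. Taking traces shows that it equals $\sigma^2\Pi_c$. This proves (2).

For (R2), consider the event that $B$ consists of $b-1$ distinct samples of class $1$ and one sample of class $2$. For a standard sampler, its probability is positive for each $n\ge b$ and has a positive limit as $n\to\infty$. On this event $s_1\ge(b-1)/(bn)$, and $v_1=p_1\Pi_1\zeta_2\neq0$ because $K\ge3$. Thus $\sigma^2\ge c/N$. Regularity implies $\Pi_cJ_i\ne\Pi_cJ_j$ for distinct samples of class $c$, so $R>0$. ∎

## S2 Proofs for Section 5

### S2.1 Proof of Theorem 4

We first check the tanh example. For centered jointly Gaussian $u,u'$, differentiation in the covariance gives

$$\mathbb E[\tanh u\tanh u']=\operatorname{Cov}(u,u')\int_0^1\mathbb E[\tanh'(u_s)\tanh'(u'_s)]\,ds,$$

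where $(u_s,u_s')$ has the same variances and $s$ times the covariance. By induction, the covariance of each layer has the required form. The tangent kernel is a sum of these covariances times positive continuous factors, so it has this form too.

**(Step 1) Reduction.** Rescale $\eta$ so that $k(x,x)=1$ for unit vectors. Put $f_i=F(x_i)$, $\mathbf F=(f_1,\dots,f_N)$, $\Xi=(k(x_i,x_j))$ and $k_x=(k(x_i,x))_i$.

All limits below are as $\gamma\to0$ and $\gamma\sqrt d\to\infty$. Norms of inputs tend to $1$, and distinct inputs have inner product $\gamma\mathbf 1_{y=y'}+O_{\mathbb P}(d^{-1/2})$. Hence, for a test point of class $y$,

$$\Xi\to I,\qquad k_x/\gamma\to a\mathbf 1_y\qquad\text{in probability}.$$

Here $a>0$ is a constant and $\mathbf 1_y$ indicates the training samples of class $y$.

The variable $\theta=\mathbf F\Xi^{-1/2}$ performs ordinary SGD for a scale-invariant encoder. It is regular whenever all $f_i\ne0$. Its initial law converges in total variation to one with i.i.d. centered Gaussian entries. Furthermore,

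$$F_t(x)=F_0(x)+(\mathbf F_t-\mathbf F_0)\,\Xi^{-1}k_x.\tag{9}$$

**(Step 2) The initialization lies in $\mathcal U$.** First let $\Xi=I$. Gradient flow conserves each $r_i=\|f_i\|$. For fixed radii it is an analytic gradient flow on a product of spheres, times the space of $W$ for CE. Its sublevel sets are compact, so it converges by Łojasiewicz's theorem.

For a local diffeomorphism, the initial points whose orbits converge to linearly unstable fixed points form a null set (Lee et al., 2019). Apply this to the time-one map. For almost every initial point, the limit is then a second-order critical point.

Such a point is a global minimizer, by the rank-deficiency argument of Journée et al. (2010), which we recall. Let $E$ have columns $z_i$, and also $w_c$ for CE. The loss is a convex function $\Lambda$ of $G=E^\top E$. Criticality gives $E(\nabla\Lambda+D)=0$, where $D$ is diagonal and supported on the constrained columns. Since $h>N+K$, there is a unit vector $o$ orthogonal to all columns. The second-order condition in the directions $ou^\top$ gives $\nabla\Lambda+D\succeq0$. For every feasible $G'$,

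$$\Lambda(G')-\Lambda(G)\ge\langle\nabla\Lambda+D,\,G'-G\rangle=\langle\nabla\Lambda+D,\,G'\rangle\ge0.$$

For CE-fix, the same direction $o$ shows that the multiplier of each $z_i$ is nonnegative. So $z_i$ minimizes its convex loss over the ball.

We can now choose a compact set of initial points, of probability at least $1-\varepsilon/4$, inside $\mathcal U$. By Lemma S2 it remains in $\mathcal U$ for all $\Xi$ near $I$. The trajectories are uniformly bounded, and their limits satisfy $\max_ir_i\le\varrho\min_ir_i$ for a fixed $\varrho\ge2$.

**(Step 3) A trapping cone for SC.** At $\Xi=I$ we have, on $\Gamma$,

$$R=\frac\kappa4\sum_ir_i^{-2},\qquad\kappa=\rho^2\,\mathbb E\big[m_i^2\|v_{y_i}\|^2\big]>0,$$

and $\kappa$ does not depend on $i$. Each $r_i^2$ is conserved by the fields $\nabla g^a$. So (6) gives $\frac d{ds}r_i^4=2\kappa$.

This derivative is scale invariant and continuous in $(\mathbf F,\Xi)$. For $\Xi$ near $I$, it therefore lies in $[\kappa,3\kappa]$ wherever $\max r_i\le2\varrho\min r_i$. Since $\varrho^4>3$, the cone

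$$\mathcal C=\{\theta\in\Gamma:\ \max_ir_i\le\varrho\min_ir_i\}$$

is trapping, uniformly in such $\Xi$. Theorem 3 applies, with constants independent of $d$ and $\gamma$.

**(Step 4) SC generalizes.** For $t\ge\eta^{-2}$, (9) gives

$$\frac{F_t(x)}{a\gamma\|\mathbf F_t\|}=\frac{\mathbf F_t\mathbf 1_y}{\|\mathbf F_t\|}+o_{\mathbb P}(1)+O\Big(\frac{1+\|F_0(x)\|}{\gamma(\eta^2t)^{1/4}}\Big),$$

where the $o_{\mathbb P}(1)$ term is uniform in $t$.

By Theorem 3(2), for small $\eta$ the first term is as close as we wish to $\alpha\zeta_y$, for some $\alpha\ge c$ and a regular simplex depending on $t$. The class means are as close as we wish to the vertices of the same simplex. Since $\|F_0(x)\|=O_{\mathbb P}(1)$, the last term is small once $\eta^2t\ge C\gamma^{-4}$ with $C$ large.

Thus, on the event of Theorem 3 and outside a further event of arbitrarily small probability, the test point is classified correctly at all these times. Markov's inequality turns this into part 1.

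**(Step 5) The other methods do not.** In parts 2 and 3, Lemma S2, Theorem 1 and Remark 1 give $\|\mathbf F_t\|\le C$ over the stated times, with high probability. By (9), $\sup_t\|F_t(x)-F_0(x)\|=O_{\mathbb P}(\gamma)$.

In part 4, drop the constant penalty. Each batch loss is convex, nonnegative and smooth, so $\|\nabla\ell_B\|^2\le C\ell_B$. For small $\eta$ and any $\theta'$,

$$\|\theta_{t+1}-\theta'\|^2\le\|\theta_t-\theta'\|^2+2\eta\,\ell_{B_t}(\theta').$$

For a horizon $t$, choose $\theta'$ with $f_i=C\log(2+t)\,\zeta_{y_i}$, so that every batch loss is at most $1/(2+t)$. Then $\|\mathbf F_t\|\le C\log(2+t)$. Hence $\|F_t(x)-F_0(x)\|$ is uniformly small for $t\le e^{c/\gamma}$, with high probability, if $c$ is small.

For two independent test points, the values of $F_0$ converge in law to independent copies of one nondegenerate isotropic Gaussian. By a variance computation, the law of $F_0(x)$ given $F_0$ and $y$ therefore converges weakly to this Gaussian, in probability. By the bounds above, all class-conditional laws of $F_t(x)$ are close to it in the Lévy–Prokhorov metric, uniformly over the stated times.

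Weak convergence to a nondegenerate Gaussian is uniform over convex Borel sets (Ranga Rao, 1962). The decision regions of a linear classifier, with ties broken by index, are convex and unaffected by normalization. Their Gaussian masses sum to one. The accuracy is therefore at most $1/K+\varepsilon$. ∎

### S2.2 Proof of Theorem 5

Assume that the label is the first coordinate. Let $\mathbf X$ be the $N\times d$ data matrix and $f=\mathbf X\beta$.

**(Step 1) The slow flow.** The batch losses depend only on the differences $f_i-f_N$, which we use, shifted by constants, as the coordinates $g$. Their gradient fields are diagonal linear fields in $(u^+,u^-)$, so they commute. Thus $\mathcal B=0$.

On the set $\{f\in(y_i)_i+\mathbb R\mathbf 1\}$, the vector $\nabla_f\ell_B$ is constant. There,

$$R=\sum_j\omega_j\big((u_j^+)^2+(u_j^-)^2\big),\qquad\omega_j=\mathbb E\,(\mathbf X^\top\nabla_f\ell_B)_j^2.$$

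**(Step 2) The data.** We have $\omega_1\le C$, since $\|\nabla_f\ell_B\|_1\le C(b,\rho)$. Apply the computation of Lemma S5 to the one-column Jacobians $x_{ij}\,\partial z_i/\partial f_i$. It gives

$$\omega_j\ge\frac cN\sum_i(x_{ij}-\bar x_{y_i,j})^2,$$

where $\bar x_{c,j}$ is the mean of coordinate $j$ over class $c$. Put $a_j=\sum_iy_ix_{ij}/\sum_iy_i^2$. For $N\ge C\log d$, Hoeffding's inequality and a union bound give, with probability at least $1-C/d$,

$$\omega_j-\omega_1|a_j|\ge c>0\qquad\text{for all }j\ge2.\tag{10}$$

A $(d-1)\times N$ matrix with i.i.d. entries uniform on $\{-1,0,1\}$ and $N\le d/C$ has least singular value at least $c\sqrt d$, with probability at least $1-2e^{-cd}$ (Vershynin, 2018, Theorem 4.6.1). The same bound then holds for $\mathbf X$. In particular, parameters with no zero entry are regular.

**(Step 3) Recovery.** Constants in this step may depend on $\theta_0$ and the data. Normal vectors of $\Gamma$ have the form $(\phi\odot u^+,-\phi\odot u^-)$ with $\phi\in\mathbf X^\top\mathbf 1^\perp$. Integrating the slow flow therefore gives

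$$u_j^\pm(s)^2=u_j^\pm(0)^2\exp\big(-4\omega_js\pm\psi_j(s)\big),\qquad\psi(s)\in\mathbf X^\top\mathbf 1^\perp.$$

Since $\mathbf X(\beta-\mathbf e_1)\in\mathbb R\mathbf 1$ and $\sum_iy_i=0$,

$$\langle\psi,\beta\rangle=\psi_1,\qquad\beta_1+\sum_{j\ge2}a_j\beta_j=1.\tag{11}$$

As $R$ decreases, $u_j^\pm$ is bounded for $j\ge2$. By (11), $\beta_1$ is bounded. The product $u_1^+u_1^-$ is bounded as well, so $u_1^\pm$ is bounded. Each product $u_j^+u_j^-$ equals its initial value times $\exp(-4\omega_js)$, so no coordinate vanishes in finite time. The flow thus exists for all $s$.

Boundedness gives $\psi_1\le4\omega_1s+C$. If $\beta_j>0$, then $\beta_j\le(u_j^+)^2$, so $\psi_j\ge4\omega_js+\log\big(\beta_j/u_j^+(0)^2\big)$. The case $\beta_j<0$ is symmetric. In all cases,

$$\psi_j\beta_j\ge4\omega_js|\beta_j|-C.$$

The first identity in (11) now gives $\sum_j\omega_j|\beta_j|\le\omega_1+C/s$. By the second identity,

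$$\sum_{j\ge2}\big(\omega_j-\omega_1|a_j|\big)|\beta_j|\le C/s.$$

With (10) and (11), this yields $\|\beta(s)-\mathbf e_1\|_1\le C/s$. For large $s$, every input is therefore classified correctly with a uniform margin. Theorem 2 gives part 1.

**(Step 4) The kernel solution.** By Step 2, the minimum-norm interpolant satisfies $\|\beta\|_2^2\le CN/d$. By Chebyshev's inequality, $|\langle\beta,x\rangle|<1/4$ for all but a fraction $CN/d$ of inputs. On these inputs the predicted label is $0$, with a uniform margin. So the error is at least $2/3-CN/d$.

All batch gradients of CE-fix vanish at this point, by Lemma S1. For CE we have $\mathcal V=0$, and Lemma S4 applies. This proves part 2. ∎
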